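# Sparsely-spread CDMA – the connectivity needed to match dense spreading at high signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raymond and Saad found numerically that regular sparse CDMA codes outperform dense random codes when the noise is strong, and are overtaken when it is weak. We determine how far this crossover can be postponed. The setting is the Gaussian channel with equal-power binary inputs, optimal detection and fixed load $\alpha$, in the limit of large signal-to-noise ratio $s$. Tanaka's formulae are the dense benchmark. The regular ensemble needs $(1+o(1))\,5\alpha s^2/24$ chips per user to match the benchmark. For $\alpha>1$ every code, whatever its pattern, real gains or length, needs a number of chips per user at least linear in $s$, and we construct codes for which a linear number suffices. For binary phase shift keying at integer loads $\alpha\ge2$, the lower bound and the construction have the same explicit constant. The results hold for the bit error rate, the bitwise mutual information and the spectral efficiency.

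## 1. Background

In sparse Code Division Multiple Access (CDMA) each of $K$ users transmits on only $C$ of the $N$ chips. Raymond and Saad [1] studied the regular ensemble, in which every chip also carries exactly $L=\alpha C$ users, where $\alpha=K/N$. Their replica calculation showed a lower bit error rate than dense spreading up to a certain power spectral density (PSD), and a higher one beyond it. The crossover moved little over the small connectivities that they could simulate. We ask where the crossover lies for large $C$, and how far a better code of the same connectivity can move it.

The dense ensemble is described by the formulae of Tanaka [2, 3], whose expression for the mutual information has since been proved for Gaussian spreading [4, 5]. Sparse spreading was analysed in [6]. Its performance tends to the dense value as $C\to\infty$ at fixed noise level when the fixed point is unique [7, 8], but this does not say which ensemble is ahead. For Gaussian inputs the regular ensemble has been solved, and its spectral efficiency exceeds the dense one [9, 10].

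For binary inputs at low noise, the closest results are Verdú's error-event bounds [11], the theorem that dense random codes attain the single-user error exponent [12, 13], and the leading-order asymptotics for fixed constellations [14]. These cannot locate the crossover. At signal-to-noise ratio $s$ the competing codes share the same leading error term, of exponential order $e^{-s/2}$, and differ only at order $e^{-s}$.

We compute this second term, with errors controlled uniformly in the number of users. It can be expressed as an *effective load*, normalised so that the dense ensemble has effective load $\alpha+o(1)$. The cost of sparsity is given by the function

$$
\gamma(t)=\frac{2}{\pi t^2}\int_{-t}^{t}\sqrt{\sinh^2t-\sinh^2r}\;dr=1+\frac{5t^2}{24}+O(t^4). \tag{1}
$$

For large $s$ and $C$ we prove the following.

1. The regular ensemble is overtaken at $s\sim\sqrt{24C/(5\alpha)}$. In the units of [1] this is $PSD\sim\sqrt{6L/5}$, a drift of about 1.5 dB for each doubling of the connectivity.
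2. For $\alpha>1$ and $s/C\to t\in(0,\infty)$, every binary phase shift keying (BPSK) code has effective load at least $(\alpha-1)\gamma(t)-o(1)$. Even with arbitrary real gains, no code matches the dense ensemble beyond $s=O(C)$.
3. For $\alpha>1$ there are BPSK codes that beat the dense ensemble at $s$ of order $C$. For integer $\alpha$ they are regular and attain the bound in item 2. The best possible BPSK crossover is then $s\sim t_\alpha C$, where $\gamma(t_\alpha)=\alpha/(\alpha-1)$.

The advantage over the dense ensemble is established from $s$ of order $\ln C$ up to the crossover. We make no claim below that range. Item 2 is a bound of density against performance, in the spirit of the one for parity-check codes in [15]; we know of no earlier bound of this form for binary CDMA.

Section 2 defines the codes and the performance measures. Section 3 reduces the effective load to a sum over pairs of users. The theorems are stated and proved in section 4, and section 5 lists what remains open.

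## 2. The model

The received signal is

$$
y=\sqrt s\,Sb+z,
$$

where $b$ is uniform on $\{\pm1\}^K$ and $z$ is standard Gaussian. The real $N\times K$ matrix $S$ is known to the receiver and has columns $S_i$ of unit length. In the notation of [1], $s=2\,PSD/\alpha$. We put $\rho_{ij}=S_i\cdot S_j$, and call distinct users *neighbours* if $\rho_{ij}\ne0$.

Throughout, $\alpha$ is a fixed positive rational. For an ensemble, the limit $K\to\infty$ is taken first, at fixed $s$ and $C$.

### 2.1. Code ensembles

A code has connectivity at most $C$ if no column has more than $C$ non-zero entries. It is a *BPSK code* if, within each column, the non-zero entries have equal modulus. Neighbours in such a code satisfy $|\rho_{ij}|\ge1/C$.

The *regular ensemble* has a uniformly random pattern with user degree $C$ and chip degree $L=\alpha C\ge2$. Its non-zero entries are independent and uniform on $\pm C^{-1/2}$.

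The *grouped ensemble* is defined for $C=h+k$, where $h$ is the order of a real Hadamard matrix. Each signature has two parts.

* The users are divided into groups of size $h$, and each group is joined to $h$ chips. On those chips its members transmit the columns of the Hadamard matrix, multiplied by $C^{-1/2}$.
* Each user is also joined to $k$ chips by *private edges*. These carry independent uniform gains $\pm C^{-1/2}$.

Chip $\mu$ receives $g_\mu\in\{\lfloor\alpha\rfloor,\lceil\alpha\rceil\}$ groups and $q_\mu\in\{\lfloor\alpha k\rfloor,\lceil\alpha k\rceil\}$ private edges. For integer $\alpha$ every chip therefore carries exactly $\alpha C$ users. The first part is the Steiner frame construction of Fickus, Mixon and Tremain [16], with a random incidence structure and all Hadamard rows retained. We regard the regular ensemble as the case $h=0$, $k=C$, with no groups.

Both sets of edges are drawn by uniformly matching half-edges, conditioned on no user receiving a chip twice. At bounded degrees, a random matching has no repeated edge and avoids a prescribed bounded-degree set of pairs with probability bounded away from zero [17]. So any event whose probability tends to one before conditioning still has this property afterwards.

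### 2.2. Performance measures

Let $\psi(p)$ be either $\min(p,1-p)$ or the binary entropy in nats. The loss of user $i$ is

$$
\ell_i=\mathbb E\,\psi\big(P(b_i=1\mid y)\big).
$$

For a set $J$ of other users, let $\ell_i[J]$ be the loss when all bits outside $J\cup\{i\}$ are revealed. This is the loss in the subcode $J\cup\{i\}$, and it increases with $J$ because $\psi$ is concave. The value $\ell_i[\emptyset]=\ell_0(s)$ is that of the single-user channel. Write $\mathrm{mmse}(s)$ for the minimum mean square error of that channel, and put

$$
\Theta(s)=-s^2\,\ell_0'(s)\,\mathrm{mmse}(s).
$$

We treat three measures together, each through an *effective load* $R=K^{-1}\sum_iR_i$.

* For the bit error rate and the bitwise mutual information, $R_i=(\ell_i-\ell_0)/\Theta$, with the two choices of $\psi$ respectively.
* For the spectral efficiency, $\psi$ is the entropy and $R_i=2\,\mathbb E(\ell_i[J_i]-\ell_0)/\Theta$. Here $J_i$ is the set of users after $i$ in a uniformly random order. The chain rule gives $R=2\big(H(b\mid y)/K-\ell_0\big)/\Theta$.

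In each case $R_i\ge0$, and a smaller $R$ means better performance. Every statement about $R$ below holds for all three measures.

The dense benchmark is defined as in [2, 3]. With $\psi$ the entropy, let $\eta>0$ maximise

$$
F(\eta)=\ell_0(\eta s)-\frac{\eta-1-\ln\eta}{2\alpha}. \tag{2}
$$

The dense value of $H(b\mid y)/K$ is $F(\eta)$, and the dense value of either bitwise loss is $\ell_0(\eta s)$. These values define $R_{\rm dense}$. An ensemble is *better than dense* if $\limsup_K\mathbb ER<R_{\rm dense}$, and *worse than dense* if $\liminf_K\mathbb ER>R_{\rm dense}$.

## 3. Methodology

### 3.1. Threshold representation and the dense ensemble

Both losses are mixtures of threshold tests:

$$
(p+q)\,\psi\Big(\frac p{p+q}\Big)=\int\min(e^{-\lambda}p,\;e^{\lambda}q)\,m(d\lambda). \tag{3}
$$

For the error rate $m=\delta_0$. For the entropy $m(d\lambda)=\operatorname{sech}\lambda\,d\lambda$, since both sides then vanish at $q=0$ and have $q$-derivative $\ln(1+p/q)$. The total mass $\kappa$ of $m$ is $1$ or $\pi$.

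In the subcode $J\cup\{i\}$, let $p(\sigma,x)$ be the joint density of $b_i=\sigma$, $b_J=x$ and $y$. Put

$$
f_x=e^{-\lambda}p(+,x)-e^{\lambda}p(-,x).
$$

Using $2\min(u,v)=u+v-|u-v|$ in (3) gives

$$
\ell_i[J]-\ell_0=\iint\min\Big(\sum_xf_x^+,\ \sum_xf_x^-\Big)\,dy\,m(d\lambda), \tag{4}
$$

where $f^\pm$ denote the positive and negative parts.

For a single user, the test at $\lambda$ has risk $\frac12\sum_\pm e^{\pm\lambda}Q((s\pm\lambda)/\sqrt s)$, where $Q$ is the Gaussian tail. Also $\mathrm{mmse}(s)=\mathbb E\operatorname{sech}^2(s+\sqrt sZ)$ with $Z$ standard Gaussian. It follows that

$$
-\ell_0'(s)=\frac{e^{-s/2}}{2\sqrt{2\pi s}}\int e^{-\lambda^2/2s}\,m(d\lambda),\qquad
\mathrm{mmse}(s)=\frac{e^{-s/2}}{\sqrt{2\pi s}}\int e^{-r^2/2s}\operatorname{sech}r\,dr. \tag{5}
$$

In particular $\Theta\sim\kappa se^{-s}/4$ and $\mathrm{mmse}(s)\le e^{-s/2}$. For the entropy, $-\ell_0'=\mathrm{mmse}/2$.

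**Lemma 1.** *As $s\to\infty$, $R_{\rm dense}=\alpha+O(s^2e^{-s/2})$.*

*Proof.* Since $F(\eta)\ge F(1)\ge0$ and $\ell_0\le\ln2$, the maximiser $\eta$ is bounded away from zero. Put $x=s(1-\eta)$. Stationarity of (2) reads $x=\alpha\eta s^2\,\mathrm{mmse}(\eta s)$, so $x\to0$.

The functions in (5) have bounded logarithmic derivatives on $[1,\infty)$. Hence $x=\alpha s^2\,\mathrm{mmse}(s)(1+O(x))=O(s^2e^{-s/2})$, and

$$
\ell_0(s-x)-\ell_0(s)=\alpha\Theta\,(1+O(x)).
$$

This settles the two bitwise measures. The term subtracted in (2) equals $x^2(1+O(x))/(4\alpha s^2)=\frac12\alpha\Theta(1+O(x))$, which settles the third. ∎

### 3.2. The two-user term

Write $\Delta(\rho_{ij})=\ell_i[\{j\}]-\ell_0$ and $w=\Delta/\Theta$. These functions are even and vanish at zero.

Let $\operatorname{shc}x=\sinh x/x$, and let $U$ have density $\frac2\pi\sqrt{1-u^2}$ on $[-1,1]$. Then the integral in (1) can be written

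$$
\gamma(t)=\mathbb E\,\Phi(t,U),\qquad \Phi(t,u)=\sqrt{\operatorname{shc}(t(1-u))\operatorname{shc}(t(1+u))}.
$$

Thus $\gamma$ is smooth and even, and it increases strictly from $1$ to $\infty$ on $[0,\infty)$. The expansion in (1) follows from $\Phi=1+t^2(1+u^2)/6+O(t^4)$ and $\mathbb EU^2=1/4$.

**Lemma 2.** *Put $t=s\rho$.*

*(a) For fixed $T$ and $s\to\infty$, $w(\rho)=\rho^2[\gamma(t)+O(t^2/s)]$ uniformly in $|t|\le T$.*

*(b) There is an absolute constant $c_0>0$ such that $w(\rho)\ge c_0\rho^2e^{|t|/2}$ for all large $s$ and all $|\rho|\le1$.*

*Proof.* Let $0<\rho<1$. The statistic $r=\sqrt s\,S^{\mathsf T}y\in\mathbb R^2$ is sufficient. Its joint density with $b$ is $\frac14\varphi(r)\exp(b\cdot r-s-tb_1b_2)$, where $\varphi$ is the centred Gaussian density with variances $s$ and covariance $t$. So in (4),

$$
f_x=\tfrac12e^{-s}\varphi(r)\,e^{xr_2}\sinh(r_1-\lambda-tx),\qquad x=\pm1.
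$$

The two values have opposite signs exactly when $r_1=\lambda+tu$ with $|u|<1$. Substitute

$$
r_2=v+\tfrac12\ln\frac{\sinh t(1+u)}{\sinh t(1-u)}.
$$

The smaller of the two moduli is then $\frac12e^{-s}\varphi(r)\,t\sqrt{1-u^2}\,\Phi(t,u)\,e^{-|v|}$.

Let $\Lambda$ have law $m/\kappa$ and $V$ have density $\frac12e^{-|v|}$, with $U,V,\Lambda$ independent. Define

$$
X=\Lambda+tU,\qquad Y_0=V+\operatorname{artanh}U,\qquad Y=Y_0+\tfrac12\ln\frac{\operatorname{shc}t(1+U)}{\operatorname{shc}t(1-U)}.
$$

Integration gives the exact formula $\Delta(\rho)=\frac14\kappa se^{-s}\rho^2\,\Gamma(s,t)$, where

$$
\Gamma(s,t)=\frac{\mathbb E\big[\Phi(t,U)e^{-W/s}\big]}{\sqrt{1-\rho^2}},\qquad W=\frac{X^2+Y^2-2\rho XY}{2(1-\rho^2)}\ge0.
$$

The density of $Y_0$ at $r$ is

$$
\frac1\pi\int_{-1}^1\min\big(e^r(1-u),\,e^{-r}(1+u)\big)\,du=\frac{\operatorname{sech}r}\pi .
$$

Comparison with (5) shows that $\Theta=\frac14\kappa se^{-s}\,\Gamma(s,0)$. Therefore

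$$
w(\rho)=\rho^2\,\Gamma(s,t)/\Gamma(s,0). \tag{6}
$$

(a) The formula for $\Gamma$, with $\rho=t/s$, is smooth for $|t|<s$. It is even in $t$, as one sees by replacing $\Lambda$ with $-\Lambda$. For $|t|\le T$ and large $s$, the quantity $W$ and its first two $t$-derivatives are $O(1+\Lambda^2+Y_0^2)$. The variables $\Lambda$ and $Y_0$ have all moments, and $|e^{-W/s}-1|\le W/s$. Hence $\Gamma(s,0)=1+O(1/s)$ and $\partial_t^2(\Gamma-\gamma)=O(1/s)$. By evenness,

$$
\Gamma(s,t)-\Gamma(s,0)=\gamma(t)-1+O(t^2/s).
$$

Since $\gamma(t)-1=O(t^2)$, equation (6) gives (a).

(b) For $t\le1$ use (a). Next let $t\ge1$ and $\rho\le3/4$. The event $|U|\le1/(2t)$, $|V|\le1$, $|\Lambda|\le1$ has probability at least a constant times $1/t$. On this event $X$, $Y$ and $W$ are bounded by absolute constants, and $\Phi\ge\sinh(t-\frac12)/t$. So $\Gamma(s,t)$ is at least a constant times $e^t/t^2$, while $\Gamma(s,0)\le1$.

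Finally let $3/4\le\rho\le1$. Reveal $b_1b_2$, which equals $-1$ with probability $\frac12$. Since $\psi(p)\ge\min(p,1-p)$, the loss is at least $\frac12Q(\sqrt{2s(1-\rho)})\ge\frac12Q(\sqrt{s/2})$. By (3), $\ell_0\le\kappa e^{-s/2}$. For large $s$ this gives $\Delta\ge e^{-s/3}$, and so $w\ge e^{s/2}$. ∎

### 3.3. A lower bound by matchings

For $x,x'\in\{\pm1\}^J$, put $d(x,x')=\min(|f_x|,|f_{x'}|)$ if $f_x$ and $f_{x'}$ have opposite signs, and $d(x,x')=0$ otherwise. Bounding a minimum by a geometric mean gives

$$
d(x,x')\le\sum_{\sigma=\pm}\sqrt{p(\sigma,x)\,p(-\sigma,x')}. \tag{7}
$$

Let $x^j$ be $x$ with bit $j$ reversed. Conditioning on the bits in $J\setminus\{j\}$ and applying (4) to the remaining pair gives

$$
\Delta(\rho_{ij})=\iint\sum_{\{x,x^j\}}d(x,x^j)\,dy\,m(d\lambda), \tag{8}
$$

where the sum is over the edges of the cube in direction $j$.

**Lemma 3.** *Suppose that all correlations between distinct users of $J\cup\{i\}$ have modulus at most $1/20$. Then, for $s$ above an absolute constant,*

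$$
R_i\ge\sum_{j\in J}w(\rho_{ij})-|J|^2e^{-s/8}.
$$

*Without any hypothesis, $R_i\ge w(\rho_{ij})$ for every $j\neq i$.*

*Proof.* Fix $y$ and $\lambda$. Every edge of the cube with weight $d>0$ has one positive and one negative end. The integrand of (4) is therefore at least the total weight of any matching.

Order the edges by decreasing weight, breaking ties in a fixed way. Keep each edge that precedes all the edges adjacent to it. The kept edges form a matching. Charge each discarded edge to a pair consisting of itself and an earlier adjacent edge. No pair is charged twice, so the discarded weight is at most

$$
\sum_x\sum_{j<l}\sqrt{d(x,x^j)\,d(x,x^l)}\le\sum_x\sum_{j<l}\sum_{\sigma,\sigma'}\big[p(\sigma,x)\,p(-\sigma,x^j)\,p(\sigma',x)\,p(-\sigma',x^l)\big]^{1/4}.
$$

The geometric mean of unit-covariance Gaussian densities integrates to $e^{-v/2}$, where $v$ is the mean squared distance of their centres from the centroid. The four bit vectors here differ only in the coordinates $i,j,l$, whose empirical variances are $1,\frac34,\frac34$. The Gram matrix of these three users has least eigenvalue at least $9/10$. Thus $v\ge\frac9{10}\cdot\frac52s$, and each term integrates to at most $2^{-|J|-1}e^{-9s/8}$. Summing and using (8),

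$$
\ell_i[J]-\ell_0\ge\sum_{j\in J}\Delta(\rho_{ij})-\kappa|J|^2e^{-9s/8}.
$$

Since $\ell_i\ge\ell_i[J]$ and $\Theta\ge2\kappa e^{-s}$ for large $s$, this proves the claim for the bitwise measures. For the spectral efficiency, apply the inequality to $J\cap J_i$ and use $P(j\in J_i)=\frac12$. The last assertion follows in the same way from the monotonicity of $\ell_i[\cdot]$. ∎

### 3.4. An upper bound by connected error events

For a set $A$ of users put

$$
B(A)=\mathbb E_b\exp\Big(-\frac s2\Big\|\sum_{j\in A}b_jS_j\Big\|^2\Big).
$$

Let $B_i$ be the sum of $B(A)$ over the sets $A\ni i$ of size at least three that are connected in the neighbour graph. Connected sets play the part of the indecomposable error vectors of [11]. The exchange argument in the next proof is van den Berg's [18].

**Lemma 4.** *For every code, $R_i\le\sum_{j\ne i}w(\rho_{ij})+c_1B_i^{9/10}/\Theta$, with $c_1$ an absolute constant.*

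*Proof.* We may assume $B_i\le1$, since losses are at most one. Let $J$ be the set of neighbours of $i$.

By subadditivity of the minimum in each argument, the integrand of (4) is at most the sum of $d(x,x')$ over all unordered pairs. Pairs at Hamming distance one contribute $\sum_j\Delta(\rho_{ij})$, by (8). By (7), the pairs differing exactly on a set $D$ with $|D|\ge2$ contribute at most $\kappa B(D\cup\{i\})$. The set $D\cup\{i\}$ is connected. Hence

$$
\ell_i[J]-\ell_0\le\sum_j\Delta(\rho_{ij})+\kappa B_i. \tag{9}
$$

It remains to bound the effect of revealing the set $O$ of users outside $J\cup\{i\}$. Let $b'$ be a conditionally independent copy of $b$ given $y$. Let $A$ be the connected component of $i$ in $\{j:b_j\ne b_j'\}$, taken to be empty if $b_i=b_i'$. By Jensen's inequality,

$$
\mathbb E\big|P(b_i=1\mid y,b_O)-P(b_i=1\mid y)\big|\le\mathbb E\Big|\mathbb E\big[\tfrac12(b_i-b_i')\mid y,b_O,b_O'\big]\Big|. \tag{10}
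$$

The posterior is an Ising measure on the neighbour graph, and $b=b'$ on the outer boundary of $A$. Exchanging $b$ and $b'$ on $A$ therefore preserves their joint weight, and it preserves $A$. If $1\le|A|\le2$, the exchange fixes $b_O$ and $b_O'$ and reverses $b_i-b_i'$. These configurations cancel, so (10) is at most $P(|A|\ge3)$.

Fix $y$, $b$ and a connected set $A_0\ni i$. Let $\Omega$ be the factor by which the likelihood of $b$ changes when its bits on $A_0$ are reversed. Each $b'$ with $A=A_0$ has $\Omega$ times the weight of the vector obtained by reversing $b'$ on $A_0$. This map is injective, so

$$
P(A=A_0\mid y,b)\le\min(1,\Omega)\le\sqrt\Omega.
$$

A Gaussian integral gives $\mathbb E\sqrt\Omega=B(A_0)$. Thus (10) is at most $B_i$.

Both functions $\psi$ are Hölder continuous with exponent $9/10$, so $\ell_i-\ell_i[J]=O(B_i^{9/10})$. Together with (9), this proves the bitwise cases. For the spectral efficiency, apply the result to the subcode $J_i\cup\{i\}$, in which $B_i$ is no larger, and average over the order. ∎

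### 3.5. Error events in the two ensembles

Consider the graph of users, groups and chips, with each user joined to its group. Given $n_0\ge3$, call a user *typical* if the ball of radius $4n_0$ around it induces a tree. At fixed degrees the expected number of cycles of any given length is bounded. The fraction of typical users therefore tends to one in probability.

Near a typical user, members of one group are orthogonal, and any other two users share at most one chip. All correlations there are $0$ or $\pm1/C$.

**Lemma 5.** *Fix $T\ge1$ and $\xi\in(0,1]$. There are constants $a$ and $n_0$, depending only on $\alpha,T,\xi$, with the following property. Let $s$ be large, $a\ln C\le s\le TC$ and $k\ge\xi C$. Then in either ensemble, with probability tending to one over the graph, every typical user satisfies*

$$
\mathbb E_{\rm signs}B_i\le e^{-5s/4},
$$

*where the average is over the gains on the private edges.*

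*Proof.* Take $n_0=\lceil160T/\xi\rceil$. Choose $a\ge240T/\xi$ such that $1+\alpha\xi a/12\ge e^{6\alpha}$. Note that $C\ge s/T$ is large.

We bound the larger sum over sets that are connected through shared chips; this family does not depend on the signs. A user shares chips with at most $(\alpha+2)C^2$ others. The number of such sets of size $n$ containing $i$ is therefore at most $(e(\alpha+2)C^2)^n\le C^{3n}\le e^{3ns/a}$.

Let $n_\mu(A)$ be the number of private edges from $A$ to chip $\mu$. Apply the identity $e^{-x^2/2}=\mathbb Ee^{\mathrm ixZ}$ on each chip, and average over its private signs. The Hadamard part contributes only a phase. Since $B(A)$ decreases with $s$, we obtain

$$
\mathbb E_{\rm signs}B(A)\le\prod_\mu\mathbb E|\cos\theta Z|^{n_\mu(A)}\qquad\text{whenever }\theta^2\le s/C. \tag{11}
$$

We shall use $|\cos x|\le1-x^2/3$ for $|x|\le1$.

*Sets with $3\le n\le n_0$.* Typicality gives $\|\sum_{j\in A}b_jS_j\|^2\ge n(1-n_0/C)\ge0.95n$. These sets contribute at most $\sum_{n\ge3}e^{-0.45ns}=O(e^{-1.35s})$.

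*Sets with $n_0<n\le K/C^3$.* We use the usual expansion argument [19]. In the unconditioned matching, expose the $kn$ private edges of a fixed set $A$ one at a time. With $q=\lceil\alpha k\rceil$, each lands on a chip already reached with conditional probability at most $2qn/K$. The probability of more than $kn/4$ such repeats is at most

$$
2^{kn}(2qn/K)^{kn/4}=(32qn/K)^{kn/4}\le(n/K)^{2n},
$$

because $32q\le C^{3/2}\le(K/n)^{1/2}$ and $k\ge16$. The union bound over all sets in this range is at most $\sum_n(en/K)^n$, which tends to zero.

With probability tending to one, every such set therefore has at least $kn/2$ chips with $n_\mu(A)=1$. Take $\theta^2=s/(TC)\le1$. Then

$$
\mathbb E|\cos\theta Z|\le1-\tfrac13\theta^2\,\mathbb E[Z^2;|Z|\le1]\le e^{-\theta^2/20}.
$$

So (11) is at most $e^{-\xi sn/(40T)}$, and these sets contribute at most $\sum_{n>n_0}e^{-\xi sn/(80T)}=O(e^{-2s})$.

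*Sets with $n=pK$ and $p>C^{-3}$.* We sum over all such sets, connected or not. With $x=\min(1,4p\ln C)$, there are at most $e^{xK}$ sets of size $n$.

The private edges of $A$ occupy a uniformly random $kn$-subset of the $kK$ private half-edges at the chips. Selecting each half-edge independently with probability $p$ yields exactly $kn$ of them with probability at least $1/(kK+1)$. The mean of (11) over the matching is thus at most

$$
(kK+1)\prod_\mu\mathbb E\big(1-p+p|\cos\theta Z|\big)^{q_\mu}.
$$

Take $\theta^2=a\ln C/C$, and use $q_\mu\ge\alpha\xi C/2$. Splitting the expectation at $|\theta Z|=1$ bounds each factor by

$$
(1+\alpha\xi ax/12)^{-1/2}+2e^{-C/(2a\ln C)}.
$$

By concavity of the logarithm and the choice of $a$, the first term is at most $e^{-3\alpha x}$. Since $x\ge C^{-3}$, the whole factor is at most $e^{-2\alpha x}$ for large $C$. There are $K/\alpha$ factors. The expected total over all these sets is therefore at most $K(kK+1)e^{-K/C^3}$, which tends to zero. Markov's inequality completes the proof. ∎

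Every $R_i$ is at most $2/\Theta$, so atypical users and exceptional graphs contribute nothing as $K\to\infty$. Under the hypotheses of Lemma 5, Lemma 4 and Jensen's inequality now give

$$
\limsup_K\mathbb ER\le\bar D\,w(1/C)+O(e^{-s/8}),\qquad
\bar D=\frac1K\sum_\mu\big[(hg_\mu+q_\mu)^2-h^2g_\mu-q_\mu\big]. \tag{12}
$$

The bracket counts the ordered pairs of distinct users on chip $\mu$ that do not reach it through the same group.

## 4. Results

### 4.1. The crossover of the regular ensemble

**Theorem 1.** *Fix $\alpha>0$ and $\varepsilon\in(0,1)$. There is a constant $a$ such that, for all large $s$, the regular ensemble with $L=\alpha C\ge2$ is*

* *worse than dense if $C\le(1-\varepsilon)\,5\alpha s^2/24$;*
* *better than dense if $(1+\varepsilon)\,5\alpha s^2/24\le C\le e^{s/a}$.*

*Proof.* Put $t=s/C$. A typical user has $\bar D=C(L-1)=C^2(\alpha-1/C)$ neighbours, each with correlation $\pm1/C$. For bounded $t$ we have $C\to\infty$, and $\gamma(t)-1$ is of order $t^2$. Lemma 2(a) then gives

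$$
\bar D\,w(1/C)-\alpha=-\frac1C+(1+o(1))\,\alpha\,(\gamma(t)-1). \tag{13}
$$

In the second range $t\to0$. By (1), the right-hand side of (13) is at most $-\varepsilon/(3C)$ for large $s$. Use (12) with $T=\xi=1$. Its error term, and that of Lemma 1, are $O(C^{-2})$ because $s\ge a\ln C$ with $a\ge240$. Hence the ensemble is better than dense.

Now consider the first range. If $C<20$, every typical user has $R_i\ge w(1/C)$, which tends to infinity by Lemma 2(b). If $C\ge20$, Lemma 3 gives

$$
\liminf_K\mathbb ER\ge\bar D\,w(1/C)-O(s^8e^{-s/8}).
$$

Choose $T$ with $c_0e^{T/2}\ge4$. For $t\ge T$, Lemma 2(b) and $\alpha-1/C\ge\alpha/2$ show that the main term is at least $2\alpha$. For $t\le T$, the right-hand side of (13) is at least $\varepsilon/(2C)$ for large $s$. This follows from (1) when $t$ is below a small constant, and from $C\to\infty$ otherwise. Since $C=O(s^2)$, these margins exceed all the error terms. ∎

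### 4.2. A lower bound for all sparse codes

The next theorem applies to individual codes of any length. It places no restriction on the chip connectivities.

**Theorem 2.** *Fix $\alpha>1$.*

*(a) Fix $t>0$ and $\varepsilon>0$. For all large $s$, every BPSK code with $K/N\ge\alpha$ and connectivity at most $s/t$ satisfies*

$$
R\ge(\alpha-1)\gamma(t)-\varepsilon.
$$

*(b) For every $M_0>0$ there is $t_0=t_0(\alpha,M_0)$ such that, for all large $s$, every real code with $K/N\ge\alpha$ and connectivity at most $s/t_0$ satisfies $R>M_0$.*

*Proof.* In both parts suppose that $R\le M_0$. In (a) we take $M_0=\alpha\gamma(t)$, since otherwise there is nothing to prove.

Fix a large $M$, and call user $i$ *good* if $R_i\le M$. The number of good users is $K'\ge\beta K$, where $\beta=1-M_0/M$. We take $M$ large enough that $\alpha\beta>1$.

A good user has $w(\rho_{ij})\le M$ for all $j\ne i$. By Lemma 2(b), this forces $|\rho_{ij}|\le1/20$ for large $s$. Lemma 3 therefore applies to any collection of good users. For good $i$ and any set $J$ of at most $s^6$ other good users,

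$$
\sum_{j\in J}w(\rho_{ij})\le R_i+s^{12}e^{-s/8}\le M+1. \tag{14}
$$

From here on, all sums over users run over good users.

(a) Neighbours satisfy $s|\rho_{ij}|\ge t$, so each contributes at least $c_0t^2/s^2$ to (14). A good user therefore has fewer than $s^3$ good neighbours, and (14) applies to all of them at once.

Moreover $w(\rho)\ge(\gamma(t)-o(1))\rho^2$, uniformly for $s|\rho|\ge t$. To see this, choose $T$ with $c_0e^{T/2}\ge\gamma(t)$. Use Lemma 2(b) for $s|\rho|>T$, and Lemma 2(a) with the monotonicity of $\gamma$ otherwise.

The Gram matrix of the good users has trace $K'$ and rank at most $N$. This gives Welch's inequality [20], $\sum_{i\ne j}\rho_{ij}^2\ge K'(K'/N-1)$. Summing (14) over $i$, we obtain

$$
R\ge\beta(\alpha\beta-1)\gamma(t)-o(1).
$$

A sufficiently large $M$ proves (a).

(b) Put $C=s/t_0$, with $t_0\ge1$ to be chosen. Correlations may now be arbitrarily small. We show that a fixed share of their squared sum still comes from correlations of order at least $1/C$.

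Let $L_\mu$ be the number of good users on chip $\mu$, and let $e_\mu=\sum_iS_{\mu i}^2$ be their energy there. Then $\sum_\mu L_\mu\le CK'$ and $\sum_\mu e_\mu=K'$.

Let $G$ be the Gram matrix of the good users, and $G_{\mathcal T}$ the part of it contributed by a set $\mathcal T$ of chips. Both $G_{\mathcal T}$ and $G-G_{\mathcal T}$ are positive semidefinite, so $\|G_{\mathcal T}\|_F^2\le\operatorname{tr}(GG_{\mathcal T})$. The Cauchy–Schwarz inequality on the support of $G_{\mathcal T}$ then gives

$$
\sum_{\mu\in\mathcal T}e_\mu^2\le\|G_{\mathcal T}\|_F^2\le\sum_{i,j\text{ sharing a chip of }\mathcal T}\rho_{ij}^2. \tag{15}
$$

The last sum includes $i=j$. The same inequality holds for any subset of the users.

By (14) and Lemma 2(b), $\sum_{j\in J}\rho_{ij}^2\le M_1:=1+(M+1)/c_0$ whenever $|J|\le s^6$, even if $i\in J$. Put $n=\lceil C^4\rceil$, let $D$ be a large constant, and divide the chips into three classes.

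*Chips with $L_\mu\ge n$.* Apply (15) to one such chip and the $n$ users with the largest squared gains on it. Their mean squared gain is at most $\sqrt{M_1/n}$. Hence $e_\mu\le L_\mu\sqrt{M_1}/C^2$, and this class carries energy at most $K'\sqrt{M_1}/C=o(K')$.

*Chips with $DC<L_\mu<n$.* A user meets at most $Cn\le s^6$ users on these chips, so (15) gives $\sum e_\mu^2\le M_1K'$ over the class. There are at most $K'/D$ such chips. By the Cauchy–Schwarz inequality they carry energy at most $K'\sqrt{M_1/D}$.

*Chips with $L_\mu\le DC$.* Choose $\beta'\in(0,1)$ and $\chi>0$ with $\alpha\beta\beta'^2\ge1+2\chi$. Then choose $D$ so that $1-\sqrt{M_1/D}>\beta'$. For large $s$ this class carries energy at least $\beta'K'$. For it, the left-hand side of (15) is at least $(\beta'K')^2/N\ge(1+2\chi)K'$.

Some good user $i$ therefore has a set $J$ of at most $DC^2$ other good users with $\sum_{j\in J}\rho_{ij}^2\ge2\chi$. The terms smaller than $\chi/(DC^2)$ add up to at most $\chi$. Applying Lemma 2(b) to the remaining terms gives

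$$
\sum_{j\in J}w(\rho_{ij})\ge c_0\,\chi\,\exp\Big(\tfrac12t_0\sqrt{\chi/D}\Big).
$$

None of $M$, $\chi$ and $D$ depends on $t_0$. A large $t_0$ thus contradicts (14). ∎

### 4.3. Codes that attain the bound

Let $\delta=\alpha-\lfloor\alpha\rfloor$, and put

$$
\tau_\alpha=\alpha-1+\frac{\delta(1-\delta)}\alpha.
$$

For $\alpha>1$ we have $\tau_\alpha<\alpha$, and $\tau_\alpha=\alpha-1$ at integer loads.

**Theorem 3.** *Fix $\alpha>1$, $T\ge1$ and $\varepsilon>0$. There is a constant $a$ such that, for every large $C$, some grouped ensemble of connectivity $C$ satisfies*

$$
\limsup_K\mathbb ER\le\tau_\alpha\,\gamma(s/C)+\varepsilon\qquad\text{for all }s\in[a\ln C,\;TC].
$$

*Proof.* Tensor products give Hadamard matrices of every order $2^u12^v$. Because $\ln12/\ln2$ is irrational, the ratio of consecutive orders in this set tends to one. For fixed small $\xi$ and large $C$, we may therefore choose $h$ so that $\xi C\le k\le2\xi C$.

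The numbers $g_\mu$ have mean $\alpha$ and variance $\delta(1-\delta)$, and $q_\mu\le\alpha k+1$. Hence

$$
\bar D=\frac{h^2}K\sum_\mu g_\mu(g_\mu-1)+O(Ck)\le C^2\big(\tau_\alpha+O(\xi)\big).
$$

In the stated range $s\to\infty$ with $C$, and Lemma 2(a) gives $C^2w(1/C)=\gamma(s/C)+o(1)$ uniformly. Insert these estimates in (12), with $\xi$ chosen small in terms of $\alpha$, $T$ and $\varepsilon$. ∎

Define $t_\alpha'\le t_\alpha$ by $\gamma(t_\alpha')=\alpha/\tau_\alpha$ and $\gamma(t_\alpha)=\alpha/(\alpha-1)$. Let $C_{\min}(s)$ be the least connectivity of a BPSK code with $K/N\ge\alpha$ and $R\le R_{\rm dense}$.

**Corollary.** *Fix $\alpha>1$ and let $s\to\infty$. Then*

$$
(1-o(1))\,\frac s{t_\alpha}\le C_{\min}(s)\le(1+o(1))\,\frac s{t_\alpha'}.
$$

*If arbitrary real gains are allowed, the least connectivity is still of order $s$.*

*For integer $\alpha\ge2$ we have $C_{\min}(s)\sim s/t_\alpha$. At these loads, if $s/C\to t\in(0,\infty)$, the infimum of $R$ over BPSK codes with $K/N\ge\alpha$ and connectivity at most $C$ tends to $(\alpha-1)\gamma(t)$.*

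*Proof.* By Lemma 1, $R_{\rm dense}\to\alpha$. The lower bound on $C_{\min}$ follows from Theorem 2(a) with any $t>t_\alpha$. The upper bound follows from Theorem 3 with $C=\lceil s/t\rceil$ and any $t\in(0,t_\alpha')$, since some code in an ensemble is at least as good as the mean. For real gains use Theorem 2(b) with $M_0=\alpha+1$. At integer loads $\tau_\alpha=\alpha-1$, so Theorems 2(a) and 3 match. ∎

Numerical quadrature gives $t_2\approx2.0$ and $t_3\approx1.5$. At load two, the largest BPSK crossover is thus $PSD\sim t_2L/2\approx L$, against $\sqrt{6L/5}$ for a random code with the same user and chip degrees.

The private edges cannot simply be omitted. Suppose $k=0$, and take two groups that share a chip $\mu$. If the bits of a group equal the Hadamard row assigned to $\mu$, its whole signal is concentrated on $\mu$. The two groups can therefore cancel exactly, and their members have error rate at least $4^{-C}$ at every noise level. This floor loses to the dense ensemble when $s/C$ tends to a limit above $2\ln2\approx1.39$, which is below $t_2$.

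## 5. Concluding remarks

For large connectivity, the crossover observed in [1] is a balance between two effects. Regularity lowers the summed squared correlation of a user from $\alpha$ to $\alpha-1/C$. Sparsity forces that sum to be made of terms of size $1/C^2$, which raises its cost by the factor $\gamma(s/C)$. At integer loads, Hadamard groups lower the sum almost to the Welch value $\alpha-1$ without enlarging the individual terms. This moves the crossover from order $\sqrt C$ to order $C$, and Theorem 2 shows that no oversaturated code reaches a higher order.

Several questions remain open. We have determined the order of the least connectivity, but not its constant, at non-integer loads and for general real gains. Our upper bounds require $s\ge a\ln C$, so they do not cover a fixed noise level as $C\to\infty$, and in particular they do not describe the transitions studied in [1]. The results concern optimal detection, and we have not shown that belief propagation attains them. Finally, the differences at the crossover are of order $se^{-s}$, so the practical value of grouping at small $C$ would have to be assessed numerically.
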